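\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,stmaryrd,times,float}
\floatstyle{boxed}
\restylefloat{table}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\KB}{\mathsf{KB}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\die}{\mathrm{die}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Which Logics of High Probability\\ Have a Finite Calculus?}
\author{Claude}
\date{Autonomous unpublished manuscript}

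\begin{document}
\maketitle

\begin{abstract}
We study modal logics in which knowledge is probability $1$ and belief is probability above a threshold $c$, over finite models with full support. A \emph{finite calculus} consists of finitely many axiom schemes and finitely many rules, where a rule may introduce fresh propositional letters. We prove that the single-agent logic of threshold $c$ has a finite calculus if and only if $c$ is rational. If the language also describes belief after Bayesian conditioning, it has one if and only if $c$ is algebraic. We extend both classifications to arbitrary nonempty sets of thresholds. In particular, one exchange rule, added to the base logic $\KB$, generates all laws of plain belief that hold at every threshold, while the corresponding laws of conditional belief have no finite calculus. The calculi for rational thresholds answer the main open question of van Eijck and Renne. The completeness theorems for fixed thresholds extend to several agents, each with her own measure.
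\end{abstract}

\section{Introduction}

De Finetti hoped that a short list of qualitative laws would single out the orderings of events that come from a probability measure. Kraft, Pratt, and Seidenberg \cite{KPS} showed that his list does not. Their repair, in the form given by Scott \cite{Scott}, is an infinite family of counting conditions.

The same thing happens with belief. Suppose an agent believes exactly those events whose probability exceeds $c$, and write $\iota X$ for the characteristic function of $X$. For every $m\geq1$, her set $N$ of beliefs satisfies:
\begin{equation}\tag{ws}
\textstyle\text{if } X_1,\dots,X_m\in N \text{ and } \sum_{i=1}^m\iota X_i\leq\sum_{i=1}^m\iota Y_i, \text{ then some } Y_j\in N.
\end{equation}
Conditions of this kind characterize weighted voting \cite{Elgot,TZ}, and a variant is the main scheme of Lenzen's complete logic for $c=\frac12$ \cite{Lenzen}. Van Eijck and Renne \cite{vER} recast Lenzen's logic as an extension of a basic theory $\KB$ of knowledge and belief. Their main open question asks for the complete extension of $\KB$ at each rational $c>\frac12$. They also ask about Bayesian updating and about several agents.

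For comparative probability, Burgess \cite{Burgess} showed how to avoid the counting conditions (see also \cite{DHH}). He uses a rule that lets one assume, in the course of a proof, that a fresh letter cuts a given event into equally likely halves. A language with only $K$ and $B$ has no operator for ``equally likely,'' so his rule is not available as it stands. We ask when \emph{some} finite list of axioms and fresh-letter rules is complete.

For a nonempty set $T\subseteq(0,1)$, let $\Log(T)$ be the set of single-agent formulas in $K$ and $B$ that are valid at every threshold in $T$. Let $\Log^+(T)$ be the corresponding set for the language with conditional belief $B(\varphi\mid\psi)$. Models are finite and have full support, and finite calculi are defined in Definition~\ref{def:calculus}.

\begin{theorem}[Classification]\label{thm:main}
Let $\emptyset\neq T\subseteq(0,1)$.
\begin{enumerate}
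\item $\Log(T)$ has a finite calculus if and only if the closure of $T$ in $[0,1]$ is a finite union of closed intervals with rational endpoints. (Single points count as intervals.)
\item $\Log^+(T)$ has a finite calculus if and only if $T$ is a finite set of algebraic numbers.
\end{enumerate}
\end{theorem}

So conditioning can create a finite calculus, and it can destroy one. At $c=2-\sqrt2$, plain belief has no finite calculus but conditional belief does. For $T=(0,1)$ the reverse holds. The obstruction is not one of computability: all four of these logics are decidable by Tarski's procedure for the real field.

Earlier representation results in this area rest on linear duality and give infinitely many conditions. See Fernando \cite{Fernando} and Rothschild \cite{Rothschild} for threshold belief, Moss and Pedersen \cite{MP} for majorities, and Mierzewski \cite{Mierzewski} for ``at least $k$ times more likely'' with $k$ rational. Finitely many \emph{ordinary} axioms are known not to suffice for majority judgments \cite{Pauly} or for comparative probability \cite{IIMM}. For conditional belief, the calculus of van Eijck and Li \cite{vEL} is probabilistically sound but incomplete. The threshold-independent laws were studied by Hawthorne and Makinson \cite{HM}, and Paris and Simmonds \cite{PS} showed that their Horn part has no finite basis of Horn rules. Our negative results exclude fresh-letter rules as well, although such rules do suffice for comparative probability.

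In Section~\ref{sec:models}, we define models and calculi. In Section~\ref{sec:plain}, we derive all of (ws) from one exchange rule and give explicit calculi for rational thresholds. In Section~\ref{sec:cond}, we treat conditional belief at algebraic thresholds. In Section~\ref{sec:neg}, we prove the two ``only if'' directions of Theorem~\ref{thm:main}. Section~\ref{sec:multi} concerns several agents.

\section{Probability Models and Finite Calculi}\label{sec:models}

\begin{definition}
Fix a countably infinite set of letters. The language $\Lang$ is given by
\[
\varphi::=\top\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid K\varphi\mid B\varphi\enspace.
\]
The language $\Lang^+$ has a binary operator $B(\varphi\mid\psi)$ instead of $B$, and there $B\varphi$ abbreviates $B(\varphi\mid\top)$. We write $\check K$ for $\lnot K\lnot$ and $\oplus$ for exclusive disjunction.

A \emph{probability model} consists of a finite nonempty set $W$, a probability measure $P$ that is positive at every world, and a valuation of the letters. Write $\sem\varphi$ for the set of worlds where $\varphi$ is true. At threshold $c\in(0,1)$, and at every world,
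\[
K\varphi\text{ is true iff }\sem\varphi=W,\qquad
B(\varphi\mid\psi)\text{ is true iff }P(\sem{\varphi\land\psi})>c\,P(\sem\psi).
\]
The clause for $B\varphi$ is the case $\psi=\top$.
\end{definition}

These are the models of \cite{vER} with a single equivalence class, which loses nothing for one agent. The formula $B(\varphi\mid\psi)$ says that $\sem\psi$ is possible and that $\sem\varphi$ is believed after conditioning on it.

Two observations will be used often. First, splitting a world into copies that share its probability changes no truth value. Second, call a model \emph{strict} if $P(X)\neq cP(E)$ whenever $X\subseteq E\neq\emptyset$; for $\Lang$ we require this only for $E=W$. Raising $c$ by a small enough amount changes no truth value and makes the model strict.

\begin{definition}[Base Theories]
The theory $\KB$ of \cite{vER} has the classical schemes, the $\mathsf{S5}$ schemes for $K$, Modus Ponens, necessitation for $K$, and the schemes
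\[
\lnot B\bot,\quad B\top,\quad B\varphi\to KB\varphi,\quad \lnot B\varphi\to K\lnot B\varphi,\quad K(\varphi\to\psi)\to(B\varphi\to B\psi).
\]
The theory $\KB^+$ in $\Lang^+$ replaces these five schemes by the two introspection schemes for $B(\varphi\mid\psi)$ and
\[
K(\varphi\leftrightarrow\varphi')\land K(\psi\leftrightarrow\psi')\to\bigl(B(\varphi\mid\psi)\to B(\varphi'\mid\psi')\bigr).
\]
\end{definition}

\begin{definition}[Finite Calculus]\label{def:calculus}
Any formula $\rho(\vec x,\vec y)$ determines a \emph{fresh-letter rule}:
\[
\text{from}\quad\rho(\vec\varphi,\vec p)\to\chi\quad\text{infer}\quad\chi,
\]
where $\vec p$ are distinct letters that occur in neither $\vec\varphi$ nor $\chi$. A \emph{finite calculus} is $\KB$ (or $\KB^+$) together with finitely many fresh-letter rules in the same language. A logic \emph{has a finite calculus} if it is the set of theorems of one.
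\end{definition}

Intuitively, the rule says that we may assume there are events $\vec p$ satisfying $\rho(\vec\varphi,\vec p)$. If $\vec y$ is empty, it amounts to the axiom scheme $\rho$. Up to a trivial reformulation, these are the $\Pi_2$-rules of \cite{BBSV,BCGL}.

\begin{remark}
Allowing further ordinary rules $\alpha(\vec x)/\beta(\vec x)$ would not change Theorem~\ref{thm:main}. Suppose one of our logics is closed under such a rule. If no instance of $\alpha$ is valid, the rule is never used. If $\alpha(\vec\gamma)$ is valid, then the substitution $x_i\mapsto(K\alpha\land x_i)\lor(\lnot K\alpha\land\gamma_i)$ makes $\alpha$ valid, and so it makes $\beta$ valid. Hence $K\alpha\to\beta$ is valid, and this axiom can replace the rule.
\end{remark}

Completeness proofs will pass through structures that may be infinite.

\begin{definition}
A \emph{belief algebra} $(\A,N)$ is a field $\A$ of subsets of a nonempty set $W$ together with a belief relation $N$. For $\Lang$, we take $N\subseteq\A$ upward closed with $W\in N$ and $\emptyset\notin N$. For $\Lang^+$, we take any $N\subseteq\A^2$.

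A finite subalgebra is \emph{$c$-representable} if some probability measure on it, positive on nonempty events, induces the restriction of $N$ at threshold $c$. The belief algebra $\I_c$ consists of the finite unions of intervals $[x,y)\subseteq[0,1)$, with the beliefs induced by length at threshold $c$.

A first-order sentence about belief algebras is \emph{adequate for $T$} if:
\begin{itemize}
\item it is a conjunction of sentences $\forall\vec x\,\exists\vec y\,\rho$ with $\rho$ quantifier-free;
\item it holds in $\I_c$ for every $c\in T$; and
\item in any belief algebra satisfying it, every finite subalgebra is $c$-representable for some $c\in T$.
\end{itemize}
\end{definition}

We read a quantifier-free $\rho$ as a modal formula by writing $B$ for $N$ and $K(s\leftrightarrow s')$ for $s=s'$. Each conjunct of an adequate sentence thus gives a rule. The next lemma is the usual Henkin argument for such rules (compare \cite{BBSV}).

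\begin{lemma}[Adequacy]\label{lem:adequacy}
The rules of a sentence adequate for $T$ form a finite calculus for the logic of $T$. If $T_1$ and $T_2$ have adequate sentences, so does $T_1\cup T_2$.
\end{lemma}
\begin{proof}
For soundness, suppose $\chi$ fails in a model at threshold $c\in T$. Represent its worlds as intervals partitioning $[0,1)$, and choose witnesses in $\I_c$ for $\rho(\sem{\vec\varphi},\vec y)$. They split the worlds into finitely many pieces. Interpreting $\vec p$ by the witnesses gives a probability model in which $\rho(\vec\varphi,\vec p)\to\chi$ fails.

For completeness, let $\theta$ be consistent. Enumerate the pairs consisting of a rule $\rho$ and a tuple $\vec\varphi$. Starting from $\{\theta\}$, add $\rho(\vec\varphi,\vec p)$ for each pair in turn, with $\vec p$ occurring neither in $\vec\varphi$ nor in the finite set built so far. The rule says exactly that this preserves consistency. Extend the union to a maximal consistent set $\Delta$.

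Let $\A$ be the Boolean algebra of formulas modulo $K(\varphi\leftrightarrow\psi)\in\Delta$, viewed as a field of sets. Let $N$ record the $B$-formulas in $\Delta$. The base theory makes this a well-defined belief algebra, and by construction it satisfies the sentence. By introspection, the class $[\alpha]$ of a $K$- or $B$-formula $\alpha$ is the top element if $\alpha\in\Delta$ and is empty otherwise. Also $[\theta]\neq\emptyset$, since $K\lnot\theta\notin\Delta$. The subalgebra generated by the letters of $\theta$ is $c$-representable for some $c\in T$. Its atoms form a probability model in which, by induction, each subformula $\varphi$ of $\theta$ holds exactly on $[\varphi]$. So $\theta$ is satisfiable.

For the last claim, the disjunction of two $\forall\exists$ sentences is equivalent to a $\forall\exists$ sentence.
\end{proof}

We also need three standard facts. For the first see \cite[Ch.~7]{Schrijver}, and for the others \cite[Chs.~1--2]{vdD}.
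\begin{description}
\item[(F1)] If a finite rational system $Av>0$, $A'v\geq0$ has no real solution, then $yA+y'A'=0$ for some nonnegative integer vectors $y\neq0$ and $y'$.
\item[(F2)] A set definable without parameters in the ordered field $\R$ is a Boolean combination of polynomial inequalities with rational coefficients. If it is definable in $(\R,+,<,1)$, linear inequalities suffice.
\item[(F3)] For an ordered field $F$, all nonzero ordered $F$-vector spaces satisfy the same first-order sentences, in the language with $+$, $<$, and a function symbol for each scalar.
\end{description}

\section{Calculi for Plain Belief}\label{sec:plain}

Let $c=a/b$ with integers $0<a<b$. Given $\varphi_0,\dots,\varphi_{b-1}$, put $u_i:=\varphi_i\lor\dots\lor\varphi_{i+a-1}$, with indices taken modulo $b$, and let
\[
\textstyle\die_c(\vec\varphi):=K(\text{exactly one }\varphi_i\text{ holds})\land\bigwedge_i\check K\varphi_i\land\bigwedge_i\lnot Bu_i\enspace.
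\]
If this holds at threshold $c$, the $b$ probabilities of the $u_i$ sum to $a$ and none exceeds $a/b$. So each equals $c$.

\begin{definition}
$\KB^*$ is $\KB$ plus (Swap) from Table~\ref{tab}. For rational $c$, $\KB^c$ is $\KB$ plus all four entries of the table.
\end{definition}

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cl}
(Swap) & $B\varphi\land B\psi\to K(p\to\alpha\lor\beta)\land\bigl(K(\alpha\to p)\lor K(\beta\to p)\bigr)$\\
& $\phantom{B\varphi\land B\psi\to{}}\land B(\varphi\oplus p)\land B(\psi\oplus p)$,\\
& where $\alpha:=\varphi\land\lnot\psi\land\xi$ and $\beta:=\psi\land\lnot\varphi\land\xi$\\
(Shave) & $B\varphi\land\check K\psi\to\check K(\psi\land p)\land B(\varphi\land\lnot p)$\\
(Die$_c$) & $\die_c(p_0,\dots,p_{b-1})$\\
(SC$_c$) & $\die_c(\vec\varphi)\land\check K(\lnot u_0\land\psi)\to B(u_0\lor\psi)$
\end{tabular}
\end{center}
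\caption{The formulas $\rho$ of our rules. The letters $p,p_i$ are fresh; (SC$_c$) is an axiom scheme.}\label{tab}
\end{table}

In a belief algebra, the first two entries say the following.
\begin{description}
\item[(swap)] If $X,Y\in N$, $A\subseteq X-Y$, and $A'\subseteq Y-X$, then there is $Z\subseteq A\cup A'$, containing $A$ or containing $A'$, such that $X\sd Z\in N$ and $Y\sd Z\in N$.
\item[(shave)] If $X\in N$ and $A\neq\emptyset$, then $X-Z\in N$ for some nonempty $Z\subseteq A$.
\end{description}
Intuitively, (swap) lets two acceptable bets trade winning conditions until one of the two offers is used up, with both bets remaining acceptable. It holds in every $\I_c$: let $Z$ be the shorter of $A$ and $A'$ together with an equally long part of the other. Property (shave) holds in $\I_c$ because belief is a strict inequality. The last two entries hold in $\I_{a/b}$ by the remark on $\die_c$ above.

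\subsection{Results for the Threshold-Free Calculus $\KB^*$}

The next lemma says that beliefs have the multiple exchange property familiar from matroids \cite{Greene}. Finite matroids given by a threshold were studied in \cite{GK}.

\begin{lemma}[Transfer]\label{lem:transfer}
Assume (swap). If $X,Y\in N$ and $A\subseteq X-Y$, then there is $A'\subseteq Y-X$ such that $X\sd(A\cup A')\in N$ and $Y\sd(A\cup A')\in N$.
\end{lemma}
\begin{proof}
Apply (swap) to $A$ and $Y-X$ to get $Z$. If $A\subseteq Z$, take $A':=Z-A$. Otherwise $Y-X\subseteq Z$, and we take $A':=Y-X$. Then the first set contains $Y$ and the second contains $Y\sd Z$.
\end{proof}

We call this \emph{transferring} $A$ from $X$ to $Y$, and we call $A'$ the \emph{compensation}. Swaps and transfers preserve $\iota X+\iota Y$.

\begin{theorem}[Exchange Implies Counting]\label{thm:ws}
A belief algebra that satisfies (swap) satisfies (ws) for every $m$.
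\end{theorem}
\begin{proof}
By induction on $m$. The case $m=1$ is upward closure. Let $m\geq2$. By enlarging the $X_i$, we may assume $\sum\iota X_i=\sum\iota Y_i$. We shall modify the $X_i$, keeping them in $N$ and keeping their sum fixed. At each stage put
\[
D:=X_1-Y_1,\qquad E:=Y_1-X_1\enspace.
\]
If $D=\emptyset$, then $Y_1\in N$. If $E=\emptyset$, then $\sum_{i\geq2}\iota X_i\leq\sum_{i\geq2}\iota Y_i$ and the induction hypothesis applies. So it suffices to empty one of these sets.

For $j,k\geq2$, call $(j,k)$ \emph{settled} if $D\subseteq X_j$ or $E\cap X_k=\emptyset$. Call a modification \emph{tame} if it adds nothing to $D$ or $E$ and changes no $X_i$ on what remains of $D\cup E$. Tame modifications keep settled pairs settled.

To settle $(j,j)$, apply (swap) to $X_1$ and $X_j$ with $A=D-X_j$ and $A'=E\cap X_j$. Only the points of $Z$ are affected, and they leave $D\cup E$. So this is tame, and it settles $(j,j)$ because $Z$ contains $A$ or $A'$.

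Now suppose every $(j,j)$ is settled and $(j,k)$ is not. Then $E\cap X_j=\emptyset$ and $D\subseteq X_k$. Put $H:=E\cap X_k$ and proceed as follows.
\begin{enumerate}
\item Transfer $H$ from $X_k$ to $X_j$. The compensation lies in $X_j-X_k$, which misses $D\cup E$. Now $E\cap X_j=H$ and $E\cap X_k=\emptyset$.
\item Perform the swap between $X_1$ and $X_j$ described above. If all of $H$ has left $E$, stop.
\item Otherwise we now have $D\subseteq X_j$. Transfer $H\cap E$ back from $X_j$ to $X_k$. The compensation lies in $X_k-X_j$, which misses the current $D\cup E$.
\end{enumerate}
In both cases the combined modification is tame and settles $(j,k)$.

After finitely many steps, all pairs are settled. Suppose $D$ and $E$ are both nonempty. A point of $D$ lies in fewer than $m$ of the $Y_i$, so it is missing from some $X_j$, and $j\geq2$. A point of $E$ lies in $Y_1$, so it lies in some $X_k$, and $k\geq2$. Then $(j,k)$ is not settled, a contradiction.
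\end{proof}

\begin{theorem}[$\KB^*$ Soundness and Completeness]\label{thm:free}
The theorems of $\KB^*$ are exactly the $\Lang$-formulas valid at every threshold in $(0,1)$. Moreover, every nonempty open interval in $(0,1)$ with rational endpoints has an adequate sentence.
\end{theorem}
\begin{proof}
Take a finite subalgebra of an algebra satisfying (swap). We seek positive weights $\mu$ on its atoms with $\mu(X)>\mu(Y)$ whenever $X\in N$ and $Y\notin N$. If there were none, (F1) would give a violation of (ws). Normalize $\mu$, and choose $c$ strictly between the largest probability of a nonbelief and the smallest probability of a belief. This shows that (swap) is adequate for $(0,1)$, so Lemma~\ref{lem:adequacy} applies.

For an interval $(c_0,c_1)$, we add up to two existential conjuncts. If $c_0>0$, require events satisfying $\die_{c_0}$. If $c_1=a/b<1$, require a partition into $b$ cells for which every $u_i$ is believed. Both hold in $\I_c$ for $c_0<c<c_1$. Conversely, enlarge a given finite subalgebra to contain these partitions and choose $c$ as above. Averaging over the $u_i$ of each partition gives $c_0<c<c_1$.
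\end{proof}

\subsection{Results for the Rational-Threshold Calculi $\KB^c$}

\begin{theorem}[$\KB^c$ Soundness and Completeness]\label{thm:rational}
For rational $c\in(0,1)$, the conjunction of the four entries of Table~\ref{tab} is adequate for $\{c\}$. So the theorems of $\KB^c$ are exactly the $\Lang$-formulas valid at threshold $c$.
\end{theorem}
\begin{proof}
We have seen that the entries hold in $\I_c$. Take any belief algebra satisfying them. Let $C_0,\dots,C_{b-1}$ satisfy $\die_c$, and put $U_i:=C_i\cup\dots\cup C_{i+a-1}$. Then $\sum_i\iota U_i$ is the constant $a$. No $U_i$ is in $N$, but every proper superset of a $U_i$ is in $N$ by (SC$_c$) and cyclic symmetry.

Suppose some finite subalgebra is not $c$-representable. Apply (F1) to the requirements that its atoms have positive weight, that $\mu(X)>c\mu(W)$ for $X\in N$, and that $\mu(Y)\leq c\mu(W)$ for $Y\notin N$. We get $X_1,\dots,X_m\in N$, sets $Y_1,\dots,Y_n\notin N$, and a nonnegative integer-valued function $s$ on the atoms such that
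\[
\textstyle\sum_i\iota X_i+(n-m)c+s=\sum_j\iota Y_j,\qquad\text{with } m\geq1\text{ or }s\neq0.
\]
Repeating everything $b$ times, we may assume $n-m=hb$ for an integer $h$. Hence
\begin{equation}\label{eq:book}
\textstyle\sum_i\iota X_i+h\sum_i\iota U_i+s=\sum_j\iota Y_j\enspace.
\end{equation}

Suppose $h\leq0$. Then $m\geq1$, since otherwise $n=0$ and $s=0$. Moving the $U_i$ to the right shows that $m$ beliefs sum to at most $m$ nonbeliefs. This contradicts Theorem~\ref{thm:ws}.

Suppose $h>0$. The left side of \eqref{eq:book} lists $n$ sets besides $s$. We first find a nonempty \emph{spare} event $S$, meaning that the sum of these $n$ sets plus $\iota S$ is at most the right side. If $s\neq0$, take an atom on which $s$ is positive. Otherwise $m\geq1$, and we use (shave) to remove a nonempty $S$ from $X_1$. By shrinking $S$ to lie in one cell, we may assume it misses some $U_i$.

Now $U_i\cup S\in N$. By (shave), there is a nonempty $S'\subseteq C_i$ with $(U_i\cup S)-S'\in N$. Replace one copy of $U_i$ by this set. Then $S'$ is spare, and it misses $U_{i+1}$. Continue around the cycle $h$ times, until every copy of every $U_i$ has been replaced. We obtain $n$ beliefs whose sum is at most $\sum_j\iota Y_j$, again contradicting Theorem~\ref{thm:ws}.
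\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1), ``if'']
Let $J$ be the interior of the closure of $T$. It is a finite union of open intervals with rational endpoints, and $T-J$ is a finite set of rationals. A formula that fails at $t\in J$ fails at all slightly larger thresholds, and hence at a member of $T$. So $\Log(T)=\Log(J\cup(T-J))$. Apply Theorems~\ref{thm:free} and~\ref{thm:rational} and Lemma~\ref{lem:adequacy}.
\end{proof}

\begin{remark}[Fresh Letters Are Needed]
No $\Log(T)$ is axiomatized over $\KB$ by finitely many ordinary schemes. This follows from known examples. By \cite[Section~4]{CLS}, there are arbitrarily large finite belief algebras $(\wp(W_0),N_0)$ that are representable at no threshold, although every proper subalgebra is representable at some threshold.

Fix $c\in T$ and add two worlds $v,v'$. Let an event containing both be believed, and an event containing neither not be believed. Let an event $X$ containing only $v$ be believed iff $X\cap W_0\in N_0$. Let an event containing only $v'$ be believed iff $c<\frac12$, or $c=\frac12$ and its complement is not believed. Like $N_0$, this algebra is representable at no threshold, so the negation of the formula describing it is in $\Log(T)$.

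Suppose $Q$ strictly represents a proper subalgebra of $\wp(W_0)$ at threshold $t$. For small $\delta>0$, the weights $\delta Q$ on $W_0$, $c-\delta t$ on $v$, and $1-c-\delta(1-t)$ on $v'$ represent the corresponding subalgebra at $c$. So the new algebra validates every $c$-valid scheme in fewer than $\log_2|W_0|$ letters.
\end{remark}

\section{Calculi for Conditional Belief}\label{sec:cond}

A die turns finitely many refusals to bet into exact probabilities. With conditional bets, this can happen at an irrational threshold.

\begin{example}[Three horses]
Let $c=2-\sqrt2$, so that $c/(1-c)=\sqrt2$. Three horses have winning chances $P_1,P_2,P_3$. The agent does not believe that horse $1$ loses. She also does not believe that it wins, given that horse $2$ loses or given that horse $3$ loses. Thus
\[
P_2+P_3\leq\sqrt2\,P_1,\qquad P_1\leq\sqrt2\,P_3,\qquad P_1\leq\sqrt2\,P_2\enspace.
\]
All three must be equalities, so the chances are $\sqrt2:1:1$.
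\end{example}

Every algebraic threshold has a configuration of this kind.

\begin{lemma}[Ruler]\label{lem:ruler}
Let $c\in(0,1)$ be algebraic. There is a finite probability space $(S,\pi)$ with full support, containing events of probability $\frac12$ and $c$, with the following property. If nonnegative weights $\mu$ on $S$ satisfy
\begin{equation}\label{eq:ruler}
\mu(X)\leq c\,\mu(E)\quad\text{whenever } X\subseteq E\text{ and }\pi(X)=c\,\pi(E),
\end{equation}
then $\mu$ is a multiple of $\pi$.
\end{lemma}
\begin{proof}
Identify $F:=\Q(c)$ with $\Q^d\subseteq\R^d$ by choosing a basis. Let $M$ be the matrix of multiplication by $c$. Let $\ell$ be the linear functional on $\R^d$ that sends each element of $F$ to its value as a real number. Then $\ell M=c\ell$. The characteristic polynomial of $M$ is the minimal polynomial of $c$, so $c$ is a simple eigenvalue. Hence there is $e\in\R^d$ with $Me=ce$ and $\ell(e)=1$.

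Any finite subset of the half-space $\ell>0$ has strictly positive coordinates in some basis consisting of positive elements of $F$. Indeed, scale the points into the hyperplane $\ell=1$, take a simplex in that hyperplane with all of them in its interior, and perturb its vertices to rational points of $\R^d$.

We use this twice. First choose such a basis $a_1,\dots,a_d$ for $\{e\}$, scaled by a positive rational so that $0<a_j<1$. Then choose such a basis $b_1,\dots,b_d$ for the numbers
\[
ca_j,\quad(1-c)a_j,\quad1-a_j\quad(1\leq j\leq d),\qquad c,\quad1-c,\quad\tfrac12\enspace.
\]
Dividing the $b_i$ by an integer, we may assume that all coordinates of these numbers are positive integers. Write $1=\sum n_ib_i$. Let $S$ have $n_i$ worlds of \emph{type} $i$, each of probability $b_i$. There are events of probability $\frac12$ and $c$. For each $j$ there are $X_j\subseteq E_j$ with $\pi(E_j)=a_j$ and $\pi(X_j)=ca_j$, and both $X_j$ and $E_j-X_j$ contain worlds of every type.

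Let $\mu$ satisfy \eqref{eq:ruler}. Define a linear functional $x$ on $\R^d$ by letting $x(b_i)$ be the mean weight of the worlds of type $i$. Average \eqref{eq:ruler} over the images of $(X_j,E_j)$ under type-preserving permutations. This gives $x(Ma_j)\leq c\,x(a_j)$. But $e$ is a strictly positive combination of the $a_j$, and $x(Me)=c\,x(e)$. So equality holds for every $j$. Hence $xM=cx$, and $x$ is a multiple of $\ell$.

Each inequality that we averaged must also be an equality. Any two worlds of the same type can be placed in the images of $X_1$ and $E_1-X_1$, respectively. Exchanging them shows that they have equal weight. So $\mu$ is a multiple of $\pi$.
\end{proof}

Fix $(S,\pi)$, and fix events $S_{1/2}$ and $S_c$ of probability $\frac12$ and $c$. For a family $(Z_s)_{s\in S}$ in a belief algebra, write $Z_X:=\bigcup_{s\in X}Z_s$. Call the family a \emph{ruler} if its members are pairwise disjoint and $(Z_X,Z_E)\notin N$ for all pairs $(X,E)$ in \eqref{eq:ruler}. We define three relations by existential formulas.
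\begin{itemize}
\item $X\approx Y$: some ruler has $Z_S=X\sd Y$ and $Z_{S_{1/2}}=X-Y$.
\item $\Cut(A,E)$: some ruler has $Z_S=E$ and $Z_{S_c}=A$.
\item $(X_i)_{i\leq m}\trianglelefteq(Y_j)_{j\leq n}$: there are events $X_{ij}\approx Y_{ij}$ such that each $X_i$ is the disjoint union of the $X_{ij}$, and for each $j$ the $Y_{ij}$ are disjoint subsets of $Y_j$.
\end{itemize}
By Lemma~\ref{lem:ruler}, in $\I_c$ these mean, respectively, that $P(X)=P(Y)$, that $A\subseteq E$ and $P(A)=cP(E)$, and that $\sum P(X_i)\leq\sum P(Y_j)$.

Let $g$ be the minimal polynomial of $c$. Choose rationals $c_0<c<c_1$ such that $c$ is the only root of $g$ in $[c_0,c_1]$. Let $\mathcal F$ consist of $g(t)$, $-g(t)$, $t-c_0$, and $c_1-t$, each multiplied by a positive integer to clear denominators.

\begin{definition}
$\Phi_c$ is the conjunction of the following statements.
\begin{description}
\item[(r1)] $\approx$ is an equivalence relation, and $X\approx\emptyset$ implies $X=\emptyset$.
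\item[(r2)] If $A\subseteq X$, $A'\subseteq X'$, and $A\approx A'$, then $X\approx X'$ iff $X-A\approx X'-A'$.
\item[(r3)] If $A\subseteq X\approx X'$, then $A\approx A'$ for some $A'\subseteq X'$.
\item[(r4)] Of any two events, one is $\approx$ to a subset of the other.
\item[(r5)] Suppose $\Cut(A,E)$ and $\Cut(A',E')$. If $E\approx E'$, then $A\approx A'$. If $E\cap E'=\emptyset$, then $\Cut(A\cup A',E\cup E')$.
\item[(r6)] For all $X,E$ there is $A$ with $\Cut(A,E)$ such that $A\subsetneq X\cap E$ if $(X,E)\in N$, and $X\cap E\subseteq A$ otherwise.
\item[(r7)] For each $f=\sum f_it^i\in\mathcal F$ and each $X_0$, there are $X_1,\dots,X_d$ with $\Cut(X_{i+1},X_i)$ for $i<d$ and $L^-\trianglelefteq L^+$. Here $d=\deg g$, and $L^\pm$ lists each $X_i$ exactly $\max(\pm f_i,0)$ times.
\end{description}
\end{definition}

Each statement is a conjunction of universally closed implications between existential formulas. So $\Phi_c$ is a $\forall\exists$ sentence, and it holds in $\I_c$.

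Statements (r1)--(r4) are solvability conditions in the style of measurement theory (compare \cite{Luce}). To use them, we recall a known result. An \emph{effect algebra} is a set with elements $0,u$ and a commutative, associative partial operation $+$, in which each $x$ has a unique $x'$ with $x+x'=u$, and $x+u$ is defined only for $x=0$. Associativity includes the requirement that one side is defined iff the other is. The algebra is \emph{totally ordered} if, of any two elements, one is a summand of the other.

\begin{theorem}[\cite{Chang,BF}]\label{thm:chang}
Every totally ordered effect algebra is isomorphic to an interval $[0,u]$ that generates a totally ordered abelian group, with $x+y$ defined exactly when $x+y\leq u$ in the group.
\end{theorem}

\begin{theorem}[Algebraic Thresholds]\label{thm:algebraic}
For algebraic $c\in(0,1)$, the sentence $\Phi_c$ is adequate for $\{c\}$ in the language $\Lang^+$.
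\end{theorem}
\begin{proof}
Let $(\A,N)$ satisfy $\Phi_c$. Add two $\approx$-classes by taking the union of disjoint representatives, when such exist. This is well defined by (r2) and associative by (r2) and (r3). Complements are unique by (r2). If $X\approx W$, then $W-X\approx\emptyset$, so $X=W$ by (r1). So we have an effect algebra, and it is totally ordered by (r4). Theorem~\ref{thm:chang} gives a totally ordered group $\Gamma$ and an additive map $\mu$ from $\A$ onto $[0,u]$. It is positive on nonempty events, and $X\approx Y$ iff $\mu(X)=\mu(Y)$.

Put $\sigma(\mu(E)):=\mu(A)$ when $\Cut(A,E)$. By (r5) and (r6), this defines an additive map on $[0,u]$ with $0\leq\sigma v\leq v$, and
\begin{equation}\label{eq:rep}
(X,E)\in N\quad\text{iff}\quad\mu(X\cap E)>\sigma(\mu(E))\enspace.
\end{equation}
Each element of $\Gamma$ is uniquely $nu+v$ with $n$ an integer and $0\leq v<u$. Extend $\sigma$ by $\sigma(nu+v):=n\sigma u+\sigma v$. The extension is additive: if $v+w=u+z$ with $v,w,z\in[0,u)$, then $w=(u-v)+z$, and so $\sigma v+\sigma w=\sigma u+\sigma z$. Extend $\sigma$ further to the divisible hull $\Gamma_\Q$.

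Every nonnegative element of $\Gamma_\Q$ is a nonnegative rational combination of elements of $[0,u]$. So for $v\geq0$ we still have $0\leq\sigma v\leq v$, and (r7) gives $f(\sigma)v\geq0$ for each $f\in\mathcal F$. In particular $g(\sigma)=0$. Thus $\Gamma_\Q$ is a vector space over $F=\Q(c)$, with $c$ acting as $\sigma$.

We claim that it is an ordered vector space. Fix $v>0$. On the subgroup of elements bounded in absolute value by a multiple of $v$, define $h(w):=\sup\{q\in\Q\mid qv\leq w\}$. This is a monotone homomorphism to $\R$ with $h(v)=1$. By rational approximation, every monotone homomorphism $h'$ from this subgroup to $\R$ equals $h'(v)h$. Hence $h\circ\sigma=\gamma h$, where $\gamma:=h(\sigma v)$. The polynomials in $\mathcal F$ give $g(\gamma)=0$ and $c_0\leq\gamma\leq c_1$, so $\gamma=c$. Therefore $h(f(\sigma)v)=f(c)$ for every $f\in\Q[t]$. If $f(c)>0$, it follows that $f(\sigma)v>0$, as claimed.

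For a finite subalgebra, \eqref{eq:rep} and the positivity of the atoms form a finite system of homogeneous linear inequalities over $F$. It has a solution in $\Gamma_\Q$, so by (F3) it has one in $\R$. Normalizing gives the required measure.
\end{proof}

Together with Lemma~\ref{lem:adequacy}, this proves the ``if'' direction of Theorem~\ref{thm:main}(2).

\section{Thresholds Without a Finite Calculus}\label{sec:neg}

Fix a finite calculus whose theorems are exactly $\Log(T)$ or $\Log^+(T)$. We cannot assume that its rules hold in $\I_c$. We know only that they preserve validity, and this allows the measure, and even the threshold, to change when fresh letters are interpreted. We first show that these changes can be kept small.

For $0<k<n$, let $\delta_{n,k}$ say that the letters $e_1,\dots,e_n$ partition the worlds into nonempty cells, and that a union of cells is believed iff it has more than $k$ cells. The following is an elementary case of the bounds on voting weights in \cite{Kurz}.

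\begin{lemma}\label{lem:rigid}
If $\delta_{n,k}$ holds at threshold $t$, then $k/n\leq t<(k+1)/n$, and every union $X$ of $j$ cells satisfies $|P(X)-j/n|<1/\min(k,n-k)$.
\end{lemma}
\begin{proof}
The first claim follows by averaging over unions of $k$ cells and over unions of $k+1$ cells. Let $f(j)$ be the probability of the $j$ heaviest cells minus $j/n$. Then $f$ is concave, $f(0)=f(n)=0$, and $f(k)<1/n$. Concavity gives $f(k)\geq\frac{n-k}nf(j)$ for $j\leq k$ and $f(k)\geq\frac knf(j)$ for $j\geq k$. This proves the upper bound on $P(X)$. Taking complements proves the lower bound.
\end{proof}

It is convenient to allow more general weights.

\begin{definition}
Let $\Gamma$ be a totally ordered abelian group with an additive map $v\mapsto tv$. A \emph{$\Gamma$-model} has finitely many worlds with positive weights $\mu$ in $\Gamma$, and $B(\varphi\mid\psi)$ holds iff $\mu(\sem{\varphi\land\psi})>t\mu(\sem\psi)$. Strictness is defined as before. Probability models are the case of real weights with total $1$.

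The \emph{shape} of a tuple $\vec\varphi$ in a pointed model is the pair $(S,s_0)$, where $S$ is the set of truth-value patterns that $\vec\varphi$ takes and $s_0$ is its pattern at the point. Its \emph{marginal} assigns to each $s\in S$ the total weight of the worlds with pattern $s$.

A \emph{witness} for a rule $\rho(\vec x,\vec y)$ is a pointed model of $\rho$ whose worlds are distinct valuations of $\vec x,\vec y$. Its shape and marginal are those of $\vec x$.
\end{definition}

\begin{lemma}[Gluing]\label{lem:glue}
Let $\chi$ be false at a pointed $\Gamma$-model $(\M,w)$, and let $\vec p$ not occur in $\vec\varphi,\chi$. Suppose a witness for $\rho$ over $\Gamma$ has the same shape and marginal as $\vec\varphi$. Then $\rho(\vec\varphi,\vec p)\to\chi$ fails in a $\Gamma$-model that splits the worlds of both $\M$ and the witness.
\end{lemma}
\begin{proof}
Let $\pi$ be the marginal. For each $s\in S$, lay the worlds of $\M$ with pattern $s$ end to end along $[0,\pi_s)$. Do the same for the witness. For $s_0$, put the two distinguished points first. The nonempty overlaps are the new worlds, weighted by their lengths. Interpret $\vec p$ as the witness interprets $\vec y$, and the other letters as in $\M$. Splitting preserves truth, so at the overlap of the two points $\rho(\vec\varphi,\vec p)$ is true and $\chi$ is false.
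\end{proof}

For a rule of our calculus and a shape $(S,s_0)$, let $\Delta_S$ be the set of positive probability vectors on $S$. Let $R\subseteq(0,1)\times\Delta_S$ consist of the pairs $(t,\pi)$ for which there is a strict real witness of that shape with threshold $t$ and marginal $\pi$. There are finitely many such sets $R$. Define
\[
G:=\{t\in(0,1)\mid\{t\}\times\Delta_S\subseteq\overline R\text{ for every rule and shape}\}\enspace.
\]

\begin{lemma}\label{lem:G}
$T\subseteq G$, and $G$ is a finite union of points and open intervals. These points and endpoints are algebraic, and in the case of $\Lang$ they are rational.
\end{lemma}
\begin{proof}
Fix $c\in T$, a rule $\rho$, a shape $(S,s_0)$, and $\pi\in\Delta_S$. For large $n$, put $k:=\lfloor cn\rfloor$. Assign patterns from $S$ to the cells $e_1,\dots,e_n$ so that $e_1$ gets $s_0$ and the proportion of cells with pattern $s$ tends to $\pi_s$. Let $\vec\varphi$ be the disjunctions of cells determined by this assignment.

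The formula $\delta_{n,k}\land e_1$ is satisfiable at $c$ with the uniform measure. Our logic is closed under the rule, so $\delta_{n,k}\land e_1\land\rho(\vec\varphi,\vec p)$ is satisfiable at some threshold $t_n$. Merge the worlds that agree on $\vec\varphi,\vec p$. We get a witness of shape $(S,s_0)$ with some marginal $\pi_n$. Raising $t_n$ slightly makes it strict, so $(t_n,\pi_n)\in\overline R$. By Lemma~\ref{lem:rigid}, $(t_n,\pi_n)\to(c,\pi)$. Hence $c\in G$.

Witnesses have boundedly many worlds, so $R$ and $G$ are definable without parameters in the real field. For $\Lang$, the relevant comparisons are between $P(X)$ and $t$, so no multiplication is needed. Now apply (F2).
\end{proof}

\subsection{Plain Belief}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1), ``only if'']
Let $J$ be the interior of $G$. We claim that each rule preserves the property of being valid at all thresholds in $J$. Suppose $\chi$ fails at a pointed model with threshold $t\in J$. Raising $t$ slightly, we may assume that the model is strict. Then small changes of the threshold and the measure change no truth value. Let $\pi$ be the marginal of $\vec\varphi$. Since $t\in G$, there is $(t',\pi')\in R$ as close to $(t,\pi)$ as we like, with $t'\in J$. Rescale the worlds of each pattern so that the marginal becomes $\pi'$. By Lemma~\ref{lem:glue}, the premise of the rule fails at $t'$. This proves the claim.

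So every member of $\Log(T)$ is valid at every $t\in J$. If some $t\in J$ were outside $\overline T$, then for large $n$ the formula $\lnot\delta_{n,\lfloor tn\rfloor}$ would be in $\Log(T)$ by Lemma~\ref{lem:rigid}, and yet would fail at $t$. Hence $J\subseteq\overline T$. By Lemma~\ref{lem:G}, $T-J$ is a finite set of rationals. So $\overline T=\overline J\cup(T-J)$ has the required form.
\end{proof}

\subsection{Conditional Belief}

For conditional belief we show that $G$ cannot contain an interval at all. If it did, the calculus would be sound for an agent who uses one threshold ordinarily and a slightly different one after learning something of infinitesimal probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2), ``only if'']
Suppose $T$ is infinite or has a transcendental member. By Lemma~\ref{lem:G}, $G$ contains a nonempty open interval $J$. Fix a transcendental $t_0\in J$.

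\emph{Step 1: witnesses are dense at $t_0$.} Each $R$ is dense in $J\times\Delta_S$. Use all but one of the entries of $\pi$ as coordinates on $\Delta_S$. By (F2), $R$ has a quantifier-free definition over $\Q$. Let $q(t,\pi)$ be the product of the nonzero polynomials that occur in it. Membership in $R$ is locally constant where $q\neq0$, so $R$ contains every such point of $J\times\Delta_S$. Since $t_0$ is transcendental, $q(t_0,\cdot)$ is not the zero polynomial. So the marginals of strict witnesses at $t_0$ are dense in $\Delta_S$. Weights may be rescaled, and therefore the following holds in $\R$ with $t$ acting as $t_0$:
\begin{quote}
$(\Psi)$ For each rule and shape, each vector $\pi$ of positive weights on $S$, and each $\varepsilon>0$, some strict witness of that shape has a marginal within $\varepsilon$ of $\pi$ in every coordinate.
\end{quote}

\emph{Step 2: two thresholds at once.} Order the field $F:=\Q(t)$ by evaluation at $t_0$. Witnesses have bounded size, so $\Psi$ is a first-order sentence about ordered $F$-vector spaces. By (F3), it holds in all nonzero ones. By compactness, there are finitely many positive $f_1,\dots,f_r\in F$ such that $\Psi$ holds in every nonzero totally ordered abelian group that is an $F$-vector space and satisfies
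\begin{equation}\label{eq:pos}
v>0\ \Rightarrow\ f_iv>0\qquad(1\leq i\leq r).
\end{equation}
Choose transcendental numbers $t_1<t_2$ in $(0,1)$ so close to $t_0$ that every $f_i$ is positive at both. Let $\Gamma:=\R^2$, ordered lexicographically, with
\[
f\cdot(v_1,v_2):=(f(t_1)v_1,\,f(t_2)v_2)\enspace.
\]
This is an $F$-vector space satisfying \eqref{eq:pos}, so it satisfies $\Psi$.

\emph{Step 3: the calculus is sound for strict $\Gamma$-models.} Call the quantities $\mu(X)-t\mu(E)$, for $X\subseteq E\neq\emptyset$, the \emph{margins} of a model. Small changes in the second coordinates of the weights keep the weights positive and preserve the signs of all nonzero margins. A generic such change makes every margin nonzero, because $t_2\neq0,1$.

The theory $\KB^+$ is clearly sound. For a rule, suppose $\chi$ fails at a strict pointed $\Gamma$-model. Apply $\Psi$ to the shape and marginal of $\vec\varphi$, with $\varepsilon=(0,\eta)$ and $\eta>0$ small. Adjust the weight of one world of each pattern to match the marginal of the resulting strict witness. This changes only second coordinates, each by at most $\eta$, so it changes no truth value. Apply Lemma~\ref{lem:glue}, and perturb the glued model to make it strict. The truth values of $\chi$ and $\rho(\vec\varphi,\vec p)$ depend only on margins inherited from the two strict factors, so they are unchanged. Thus the premise of the rule fails in a strict $\Gamma$-model.

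\emph{Step 4: a valid formula that is not derivable.} Choose a rational $a/b$ with $t_1<a/b<t_2$, and form the disjunctions $u_i$ as in Section~\ref{sec:plain}. Let $\theta$ say that $p_0,\dots,p_{b-1},q_0,\dots,q_{b-1}$ partition the worlds into nonempty cells and that
\[
\textstyle\bigwedge_iB\bigl(u_i(\vec p)\mid\bigvee_jp_j\bigr)\ \land\ \bigwedge_i\lnot B\bigl(u_i(\vec q)\mid\bigvee_jq_j\bigr)\enspace.
\]
In a probability model at threshold $c$, averaging the first group of conjuncts gives $c<a/b$, and averaging the second gives $c\geq a/b$. So $\lnot\theta\in\Log^+(T)$.

Now give each $p_j$ one world of weight $(1,0)$ and each $q_j$ one world of weight $(0,1)$. The relevant margins are $(a-t_1b,0)>0$ and $(0,a-t_2b)<0$. So $\theta$ holds, and it still holds after a perturbation that makes the model strict. By Step 3, $\lnot\theta$ is not derivable, a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

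\section{Several Agents}\label{sec:multi}

Give each of finitely many agents $i$ her own operators $K_i,B_i$ and a fixed threshold $c_i$. A multi-agent model has a finite set of worlds and, for each agent, an equivalence relation $R_i$ and a measure $P_i$ with full support. Agent $i$'s operators are evaluated at $w$ within her equivalence class $[w]_i$, using $P_i$ conditioned on that class. No common prior is assumed.

\begin{theorem}[Multi-Agent Soundness and Completeness]
If every $c_i$ is rational, the union of the indexed calculi $\KB^{c_i}$ is sound and complete for finite multi-agent models. If every $c_i$ is algebraic, the same holds in the conditional language for the calculi given by the sentences $\Phi_{c_i}$.
\end{theorem}
\begin{proof}
For soundness of a rule of agent $i$, suppose $\chi$ fails at $w$. Split the worlds of $[w]_i$ as in Lemma~\ref{lem:adequacy}. Use the same proportions for every agent's measure, and relate copies as their originals are related. Formulas without $\vec p$ keep their truth values, so the premise fails.

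For completeness, let $\theta$ be consistent and let $\Sigma$ be its set of subformulas. Let $W$ be the set of consistent truth assignments to $\Sigma$, and let $\hat w$ be the conjunction describing $w$. Letters are interpreted as the assignments prescribe. Put $wR_iv$ iff $w$ and $v$ agree on the members of $\Sigma$ whose main operator belongs to $i$.

Fix $i$ and $w$. Carry out the construction of Lemma~\ref{lem:adequacy} from $\hat w$, using agent $i$'s rules and taking all multi-agent formulas modulo $K_i$-equivalence. The nonempty classes $[\hat v]$ form a partition that includes $[\hat w]$. By introspection, they all have $v\in[w]_i$. Representing this finite subalgebra gives a measure $Q_w$ on $[w]_i$ with $Q_w(w)>0$. Read each $\varphi\in\Sigma$ as the set of assignments that make it true, and read $K_i$ as probability $1$. Then $Q_w$ gives every $K_i$- or $B_i$-formula in $\Sigma$ the value that $w$ assigns to it.

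Each of these requirements is a strict or weak linear condition on the measure, and they are the same throughout $[w]_i$. So the average of the $Q_v$ for $v\in[w]_i$ also satisfies them, and it has full support on $[w]_i$. Choose $P_i$ with these averages as its conditional measures. By induction, each member of $\Sigma$ has at each $w$ the value that $w$ assigns to it. So $\theta$ is satisfiable.
\end{proof}

The completeness argument uses only the representability of finite subalgebras. With Lenzen's representation theorem in place of ours, it also gives the finite-model completeness of multi-agent $\mathsf{KB.5}$ that was left open in \cite{vER}.

\section{Conclusion}

\paragraph{Summary}
We have determined which sets of thresholds give single-agent logics with a finite calculus of axioms and fresh-letter rules. For plain belief, one exchange rule replaces the infinite counting scheme, and two more rules and one axiom fix any rational threshold. No irrational threshold has such a calculus. Conditional belief has one exactly at finite sets of algebraic thresholds. Over infinitely many thresholds, finitely many rules cannot force the agent to use the same threshold under every supposition.

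\paragraph{Open Questions for Future Work}
\begin{enumerate}
\item For rational $c$, can (Shave) and (Die$_c$) be replaced by finitely many ordinary axioms, leaving (Swap) as the only fresh-letter rule?
\item The rules obtained from $\Phi_c$ are much longer than those in Table~\ref{tab}. Is there a short exchange principle for conditional belief that does most of their work?
\item The formula $\lnot\theta$ in Section~\ref{sec:neg} is not a Horn condition. Can some finite calculus, sound at every threshold, derive all the valid Horn rules of \cite{HM,PS}?
\end{enumerate}

\end{document}
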